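\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}
\usepackage[scale=0.75]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{fact}{Fact}
\newtheorem*{assum}{Assumption}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\rmd}{\,\mathrm{d}}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On the diffuseness needed in almost every game with incomplete information}
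\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the ``relative diffuseness'' assumption of He and Sun can be weakened if pure strategy equilibria are required only for almost every game, in the sense of prevalence. We consider games with independent private values, actions in $[0,1]$, and payoff types uniform on $[0,1]$. Existence is prevalent among $C^r$ payoffs if and only if relative diffuseness holds or $0<r<\infty$. Thus the assumption cannot be weakened at all for continuous payoffs or for $C^\infty$ payoffs, while it can be dropped at every finite positive order of smoothness. Moreover, one arbitrarily small continuous perturbation turns every H\"older game into a game which has a pure strategy equilibrium exactly when relative diffuseness holds.

\smallskip
\textbf{JEL classification}: C62; C72; D82

\smallskip
\textbf{Keywords}: Game with incomplete information; Pure strategy equilibrium; Relative diffuseness; Prevalence; Shy set
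\end{abstract}

\newpage
\tableofcontents
\newpage
\setlength{\parskip}{4pt}

\section{Introduction}\label{sec-intro}

It has been known since \cite{RR1982} and \cite{MW1985} that games with finitely many actions, private values and independent atomless types have pure strategy equilibria. With an interval of actions this is false, as the example of \cite{KRS1999} shows. \cite{HS2013} restore existence by the assumption of relative diffuseness: on every event of positive probability, each player knows strictly more than what matters for her payoff.\footnote{Earlier positive results use special information spaces, such as the Loeb spaces of \cite{KS1999}.}

Conditions of this kind are known to be necessary if \emph{every} game is to have a pure strategy equilibrium. \cite{KZ2014} prove this for the stronger property of saturation, when payoffs may depend on all of a player's information, and \cite{KZ2017} show that one player without that property is enough for a counterexample. A converse for general Bayesian games, stated relative to the payoff-relevant information, is given by \cite{HSSZ2021}.\footnote{See also \cite{HSS2017} for games with a continuum of players, and \cite{HS2019} for finite actions and correlated types.} These converses exhibit specially designed games, in which a nonnegligible set of types is exactly indifferent among several actions. To our knowledge they do not address how many such games there are. In view of \cite{Harsanyi1973}, one might expect a random perturbation of the payoffs to break the indifferences. Relative diffuseness would then be needed only for a negligible set of games.

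The purpose of this paper is to determine when that expectation is correct. We keep the format of the example of \cite{KRS1999}: values are private and independent, actions lie in an interval, and payoff types are uniform on an interval. ``Negligible'' means shy, and ``almost every'' means prevalent, in the sense of \cite{HSY1992}. Theorem~\ref{thm-main} states that almost every game with $C^r$ payoffs has a pure strategy equilibrium if and only if relative diffuseness holds or $0<r<\infty$. In particular, the answer is not monotone in the smoothness of the payoffs.

The main part of this result consists of two examples. They show that, if relative diffuseness fails for even one player, then the games without pure strategy equilibria contain a translate of every compact set, both in the space of continuous games and in the space of $C^\infty$ games. No probability distribution of payoff perturbations can therefore guarantee existence in these spaces. The continuous example gives more. There is one continuous perturbation, as small as we like, whose addition to \emph{any} H\"older game forces almost every type of every player to use an atomless mixed action in every equilibrium. Each of the resulting games is by itself an exact test for relative diffuseness.

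In both examples, an opponent's mixed strategy adjusts so as to offset the perturbation. When $0<r<\infty$, the mixed strategies of the opponents produce too few different interim payoffs to offset a random perturbation. A counting argument then shows that almost every game has only pure strategy equilibria.

We proceed as follows. Section~\ref{sec-gii} describes the games, and Section~\ref{sec-rd} states the characterization. The two examples are presented in Section~\ref{sec-non}, and payoffs of finite smoothness are treated in Section~\ref{sec-finite}. Section~\ref{sec-conclusion} discusses the scope of the results. The proofs of Theorems~\ref{thm-cont} and~\ref{thm-smooth} are in Section~\ref{sec-appen}.

\section{Games with incomplete information}\label{sec-gii}

The following elements are fixed throughout.
\begin{itemize}
\item The players are $i\in I=\{1,\ldots,n\}$, where $n\ge2$.
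\item Each player chooses an action $a_i\in[0,1]$.
\item Player $i$ observes a point of a complete probability space $(T_i,\cT_i,\lambda_i)$. The prior is $\otimes_{i\in I}\lambda_i$.
\item Her payoff type is $\theta_i(t_i)$, where $\theta_i\colon T_i\to[0,1]$ is measurable and its distribution is the Lebesgue measure $\Leb$. In particular, $\lambda_i$ is atomless. The payoff-relevant $\sigma$-algebra is $\cF_i=\sigma(\theta_i)$.
\end{itemize}

A game is a profile $u=(u_i)_{i\in I}$ of continuous functions on $[0,1]^{n+1}$; player $i$ receives $u_i(a_1,\ldots,a_n,\theta_i(t_i))$. For $r\in[0,\infty]$, let
$$\cU^r=C^r\big([0,1]^{n+1}\big)^n .$$
If $r$ is finite and not an integer, $C^r$ is the usual H\"older space. For finite $r$, $\cU^r$ is a Banach space. The space $\cU^\infty$ is a Fr\'echet space under uniform convergence of each derivative. A set of $C^\infty$ functions is called bounded if each derivative is bounded uniformly over the set.

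Pure and mixed strategies of player $i$ are $\cT_i$-measurable mappings to $[0,1]$ and to the probability measures on $[0,1]$, respectively. In an equilibrium, each player maximizes her expected payoff. If the other players' actions have distributions $\mu_{-i}=(\mu_j)_{j\ne i}$, her interim payoff at payoff type $s$ is
$$V_i^u(a_i,s;\mu_{-i})=\int u_i(a_i,a_{-i},s)\prod\nolimits_{j\neq i}\rmd\mu_j(a_j).$$

Following \cite{MW1985}, a distributional strategy is a Borel probability measure $\sigma_i$ on pairs $(s,a_i)\in[0,1]^2$ whose first marginal is $\Leb$. We write $\mu_i$ for its second marginal. A profile $\sigma$ is a \textbf{distributional equilibrium} if, for each $i$, the action $a_i$ maximizes $V_i^u(\cdot,s;\mu_{-i})$ for $\sigma_i$-almost all $(s,a_i)$. The smallest maximizer is a Borel function of $s$, and so is an available deviation. Hence in any pure or mixed strategy equilibrium, the joint laws of payoff types and actions form a distributional equilibrium.

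The following is a special case of Theorem~1 of \cite{MW1985}.

\begin{fact}\label{fact-mw}
Every $u\in\cU^0$ has a distributional equilibrium.
\end{fact}

\section{Relative diffuseness and prevalence}\label{sec-rd}

We first recall the condition used by \cite{HS2013}.

\begin{defn}
$\cT_i$ is \textbf{nowhere equivalent} to $\cF_i$ if each $D\in\cT_i$ with $\lambda_i(D)>0$ has a subset $D_0\in\cT_i$ such that $\lambda_i\big(D_0\triangle(D\cap F)\big)>0$ for all $F\in\cF_i$.
\end{defn}

\begin{assum}[RD]
$\cT_i$ is nowhere equivalent to $\cF_i$ for every $i\in I$.
\end{assum}

The assumption holds if each $T_i$ is the Lebesgue unit square and $\theta_i$ is the first coordinate. It fails if some $T_i$ is the Lebesgue unit interval and $\theta_i$ is the identity. In our setting, Theorem~1 of \cite{HS2013} reads as follows.

\begin{fact}\label{fact-hs}
Under Assumption~(RD), every $u\in\cU^0$ has a pure strategy equilibrium.
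\end{fact}

The next definition extends the notion of a Lebesgue null set to infinite dimensions.\footnote{It is due to \cite{Christensen1972} and \cite{HSY1992}. For its use in economics, see \cite{AZ2001}.}

\begin{defn}
A Borel set $\cE\subseteq\cU^r$ is \textbf{shy} if there is a compactly supported Borel probability measure on $\cU^r$ under which every translate of $\cE$ is null. Subsets of such sets are also called shy. A set is \textbf{prevalent} if its complement is shy.
\end{defn}

A countable union of shy sets is shy; see \cite{HSY1992}. It is immediate from the definition that a set containing a translate of every compact set is not shy.

We can now state the characterization.

\begin{thm}\label{thm-main}
In the setting of Section~\ref{sec-gii}, let $r\in[0,\infty]$. The set of games in $\cU^r$ with a pure strategy equilibrium is prevalent if and only if Assumption~(RD) holds or $0<r<\infty$. If (RD) fails and $r\in\{0,\infty\}$, the set of games without a pure strategy equilibrium contains a translate of every compact subset of $\cU^r$.
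\end{thm}

The proof is completed at the end of Section~\ref{sec-finite}.

\section{Nonexistence of pure strategy equilibria}\label{sec-non}

Our examples do not depend on the information spaces. They are linked to Assumption~(RD) through the best chance of guessing a player's action from her payoff type.

\begin{defn}
The \textbf{predictability} of a distributional strategy $\sigma_i$ is
$$\pi(\sigma_i)=\sup_g\ \sigma_i\big(\{(s,a)\colon a=g(s)\}\big),$$
where $g$ ranges over the Borel mappings from $[0,1]$ to $[0,1]$.
\end{defn}

Thus $\pi(\sigma_i)=0$ says that almost every payoff type uses an atomless mixed action.

\begin{lem}\label{lem-pred}
If $\cT_i$ is not nowhere equivalent to $\cF_i$, there is $\eta>0$ such that $\pi(\sigma_i)\ge\eta$ whenever $\sigma_i$ is induced by a pure strategy.
\end{lem}

\begin{proof}
There is $D\in\cT_i$, with $\eta=\lambda_i(D)>0$, such that each measurable subset of $D$ agrees up to a null set with $D\cap\theta_i^{-1}(B)$ for some Borel set $B$. Let $f$ be a pure strategy. For each rational $q\in[0,1]$, choose such a set $B_q$ for $D\cap\{f\le q\}$. Put $g(s)=\inf(\{q\colon s\in B_q\}\cup\{1\})$. Then $g$ is Borel, and $f=g\circ\theta_i$ almost everywhere on $D$.
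\end{proof}

\subsection{Continuous payoffs}

A modulus is a nondecreasing function $\omega\colon(0,1]\to(0,\infty)$ with $\omega(0+)=0$. A game $w$ is \textbf{$\omega$-continuous} if there is a constant $C_w$ such that $|w_i(x)-w_i(y)|\le C_w\,\omega(\|x-y\|_\infty)$ for all $i$ and $x\ne y$. No bound is placed on $C_w$.

\begin{thm}\label{thm-cont}
For every modulus $\omega$ and every $\varepsilon>0$, there is $v\in\cU^0$ with $\max_i\|v_i\|_\infty\le\varepsilon$ and the following property. For every $\omega$-continuous game $w$, every distributional equilibrium $\sigma$ of $v+w$ satisfies $\pi(\sigma_i)=0$ for all $i\in I$. Consequently, $v+w$ has a pure strategy equilibrium if and only if Assumption~(RD) holds.
\end{thm}

The last sentence follows from Lemma~\ref{lem-pred} and Fact~\ref{fact-hs}. Like a Weierstrass function, $v$ is a sum of terms on ever finer scales. On each scale, a player's action encodes a report of her type, a digit, and a statistical test of another player's behavior. Each player is rewarded for choosing an effective test. To pass the tests, she must randomize her digit and must behave like the nearby types.

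\begin{rmk}\label{rmk-cont}
With $\omega(\delta)=1/\log(e/\delta)$, a single $v$ works for all H\"older games, and hence for all smooth games. Next, every compact subset of $\cU^0$ has a common modulus by the Arzel\`a--Ascoli theorem. A sequence of moduli $\omega_k$ is dominated, up to constants, by $\sum_k2^{-k}\omega_k/\omega_k(1)$. So a single $v$ also works for any given $\sigma$-compact set of games. Since Borel probability measures on $\cU^0$ are tight, it can be chosen to work almost surely under any given distribution of games.
\end{rmk}

\subsection{Infinitely differentiable payoffs}

The preceding example relies on payoffs which oscillate on every scale. The next one shows that such roughness is not required for robust nonexistence.

\begin{thm}\label{thm-smooth}
Let $\cK\subseteq\cU^\infty$ be bounded, $i\in I$ and $\eta>0$. There is $v\in\cU^\infty$ such that, for every $w\in\cK$, every distributional equilibrium $\sigma$ of $v+w$ satisfies $\pi(\sigma_i)<\eta$.
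\end{thm}

Here two players interact through a zero-sum term with a smooth kernel. The eigenvalues of the kernel decay faster than any power, but more slowly than the coefficients of all the functions that have to be offset. A small change in the density of the opponent's action therefore restores all the indifferences.\footnote{Series of separable kernels were used by \cite{GG1953} to construct zero-sum games with prescribed unique solutions. That a type should be indifferent among several actions which reveal it, while the opponent pins down the distribution of those actions, is the idea behind the example of \cite{KRS1999}. The new point is that one game works for a whole bounded set of perturbations.}

\begin{rmk}
Unlike in Theorem~\ref{thm-cont}, $v$ cannot in general be taken close to zero in its space. The games with $\partial^2u_i/\partial a_i^2<0$ for all $i$ form an open subset of $\cU^\infty$, and in these games best responses are unique.
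\end{rmk}

\section{Payoffs of finite smoothness}\label{sec-finite}

We now show that no example of the above kind exists for $0<r<\infty$. Ties will be broken by a random private term in the payoff, in the spirit of \cite{Harsanyi1973}. The same realization must work against all strategies of the opponents, so we first count those strategies up to a small error.\footnote{The proof is a stratified form of Maurey's sampling argument; compare \cite{Makovoz1996}. What matters is that the exponent in the error is strictly larger than $r$.}

\begin{lem}\label{lem-net}
Let $0<r<\infty$ and $f\in C^r([0,1]\times[0,1]^n)$. There is a constant $C$ such that, for every large integer $M$, some set $\cN_M$ of at most $\exp(CM\log M)$ probability measures on $[0,1]$ has the following property. For each probability measure $\mu$ on $[0,1]$ there is $\mu'\in\cN_M$ with
$$\sup_{y\in[0,1]^n}\Big|\int f(b,y)\rmd(\mu-\mu')(b)\Big|\le CM^{-r-1/4}.$$
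\end{lem}

\begin{proof}
Let $p=\lceil r\rceil$, and fix an integer $D$ with $D\min\{r,1\}\ge r+2$. Let $\cN_M$ consist of the probability measures supported on at most $2pM$ points, with locations and weights that are multiples of $M^{-D}$. It has at most $(M^D+1)^{4pM}$ elements.

Since $f$ is uniformly continuous, we may assume that $\mu$ has finite support. Divide $[0,1]$ into $M$ equal intervals, and divide the restriction of $\mu$ to each interval $J$ into $\lceil M\mu(J)\rceil$ equal parts. This gives $\mu=\sum_km_k\mu_k$ with at most $2M$ terms, where $m_k\le1/M$ and $\mu_k$ is a probability measure on an interval of length $1/M$.

The probability measures on the support of $\mu_k$ which have the same moments of degrees $0,\ldots,p-1$ as $\mu_k$ form a polytope. Its vertices have at most $p$ atoms. Choose random vertices $\tilde\mu_k$, independently over $k$, with $\bE\tilde\mu_k=\mu_k$, and put $\tilde\mu=\sum_km_k\tilde\mu_k$. Subtracting a Taylor polynomial of degree $p-1$ gives
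$$\Big|m_k\int f(b,y)\rmd(\tilde\mu_k-\mu_k)(b)\Big|=O(M^{-r-1}),$$
uniformly in $y$, $k$ and $\mu$. For fixed $y$, Hoeffding's inequality shows that $|\int f(b,y)\rmd(\tilde\mu-\mu)(b)|$ exceeds $M^{-r-1/4}$ with probability at most $2\exp(-c\sqrt M)$, where $c>0$ depends only on $f$ and $r$. For large $M$, some realization therefore meets this bound at all $(M^D+1)^n$ points $y$ of the grid of mesh $M^{-D}$.

The function $f$ is H\"older of order $\min\{r,1\}$. Hence passing from the grid to all $y$, and rounding $\tilde\mu$ to an element of $\cN_M$, add an error of $O(M^{-r-1})$.
\end{proof}

\begin{thm}\label{thm-finite}
Let $0<r<\infty$. For a prevalent set of games $u\in\cU^r$ the following holds: for every $i$ and every $\mu_{-i}$, the function $V_i^u(\cdot,s;\mu_{-i})$ has a unique maximizer for almost all $s$. Each such game has an equilibrium, and in each of its equilibria every player $i$ uses, up to a null set, an $\cF_i$-measurable pure strategy.
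\end{thm}

\begin{proof}
The last sentence follows from the first assertion and Fact~\ref{fact-mw}. Fix $i$, a rational $\delta\in(0,1)$, and disjoint closed intervals $J,J'\subseteq[0,1]$ with rational endpoints. Write $\mu$ for $\mu_{-i}$, and put
$$\Delta^u_\mu(s)=\max_{a\in J'}V_i^u(a,s;\mu)-\max_{a\in J}V_i^u(a,s;\mu).$$
Let $\cE$ be the set of $u\in\cU^r$ such that $\Leb\{\Delta_\mu^u=0\}\ge\delta$ for some $\mu$. A game which violates the first assertion belongs to one of these countably many sets. So it suffices to show that $\cE$ is shy.

The set $\cE$ is closed. Indeed, let $u^k\to u$, where $u^k\in\cE$ with witness $\mu^k$. Along a subsequence, $\mu^k\to\mu$ weakly, and then $\Delta^{u^k}_{\mu^k}\to\Delta^u_\mu$ uniformly. The limit vanishes on $\limsup_k\{\Delta^{u^k}_{\mu^k}=0\}$, which has measure at least $\delta$.

Choose a smooth function $\chi$ with compact support in $(0,1)$ which equals $1$ on a set of measure at least $1-\delta/4$. Let the $U_{lk}$ be independent and uniform on $[-1,1]$, and put
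$$\xi(s)=\sum_{l\ge1}\alpha_l\sum_{k=0}^{2^l-1}U_{lk}\,\chi(2^ls-k),\qquad \alpha_l=l^{-2}2^{-lr}.$$
The $l$-th term has $C^r$ norm $O(l^{-2})$. Thus $\xi\in C^r$ depends continuously on $(U_{lk})$ in the product topology, and its law has compact support. Take a smooth $\varphi$ equal to $1$ on $J$ and to $0$ on $J'$. Let $w$ be the random game with $w_i=\varphi(a_i)\xi(s)$ and $w_j=0$ for $j\ne i$. Then $\Delta_\mu^{u+w}=\Delta_\mu^u-\xi$. We show that $\Pr(u+w\in\cE)=0$ for each $u\in\cU^r$.

First fix $\mu$ and $l$, and condition on all $U_{l'k}$ with $l'\neq l$. Let $Y_k$ be the fraction of the interval $[k2^{-l},(k+1)2^{-l}]$ on which $|\xi-\Delta_\mu^u|\le\delta\alpha_l/4$. The $Y_k$ are conditionally independent. At a point where $\chi(2^ls-k)=1$, this inequality has conditional probability at most $\delta/4$. So the conditional mean of $Y_k$ is at most $\delta/2$, and Hoeffding's inequality gives
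\begin{equation}\label{eq-small}
\Pr\Big(\Leb\{|\xi-\Delta^u_\mu|\le\delta\alpha_l/4\}\ge\delta\Big)\le\exp(-\delta^22^{l-1}).
\end{equation}

Now let $M=\lfloor2^l/l^2\rfloor$. Apply Lemma~\ref{lem-net} to $u_i$ in each opponent's action, and replace the opponents' measures one at a time. We obtain $\exp(O(M\log M))=\exp(O(2^l/l))$ profiles $\mu'$ such that every $\Delta_\mu^u$ is uniformly within $O(M^{-r-1/4})=o(\alpha_l)$ of some $\Delta_{\mu'}^u$. For large $l$, the event $u+w\in\cE$ therefore implies the event in \eqref{eq-small} for one of these profiles. Its probability is at most $\exp(O(2^l/l)-\delta^22^{l-1})$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
If (RD) holds, apply Fact~\ref{fact-hs}. If $0<r<\infty$, apply Theorem~\ref{thm-finite}. Otherwise, let $i$ be a player for whom nowhere equivalence fails, take $\eta$ from Lemma~\ref{lem-pred}, and let $\cK\subseteq\cU^r$ be compact. If $r=0$, then $\cK$ has a common modulus; if $r=\infty$, it is bounded. Theorem~\ref{thm-cont} or Theorem~\ref{thm-smooth} gives $v\in\cU^r$ such that $\pi(\sigma_i)<\eta$ in all distributional equilibria of all games in $v+\cK$. By Lemma~\ref{lem-pred}, none of these games has a pure strategy equilibrium. In particular, the set of games without one is not shy.
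\end{proof}

\section{Concluding remarks}\label{sec-conclusion}

For the games considered here, replacing ``every game'' by ``almost every game'' allows no weakening of relative diffuseness among continuous payoffs or among $C^\infty$ payoffs. Among $C^r$ payoffs with $0<r<\infty$, it allows the assumption to be removed. These statements are compatible because prevalence does not pass to subspaces. The random perturbation in Section~\ref{sec-finite} is barely of class $C^r$, whereas any compact family of $C^\infty$ perturbations is dominated by another $C^\infty$ function.

We have shown that nonexistence is not shy in the two extreme cases; we do not claim that it is prevalent. We have also restricted attention to scalar actions and payoff types. The proof of Theorem~\ref{thm-finite} compares the number of cells in the action space with the number of cells in the type space, and it uses independence to treat the opponents separately. We leave open whether its conclusion survives when the actions have a much higher dimension than the payoff types.

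\section{Appendix}\label{sec-appen}

\subsection{Proof of Theorem~\ref{thm-cont}}

Put $c_m=\varepsilon2^{-m^2}/12$ for $m\ge1$. Then $6\sum_mc_m\le\varepsilon$ and $\sum_{k>m}c_k\le4^{-m}c_m$. A partition will mean a partition of $[0,1]$ into finitely many intervals of equal length, closed on the left and, except for the last, open on the right. For functions on a finite set, $\langle\cdot,\cdot\rangle$ is the usual inner product. For probability vectors, $\|p-p'\|$ is the total variation distance, that is, the maximum of $\langle q,p-p'\rangle$ over $\{0,1\}$-valued $q$.

\paragraph{The construction.}
We define partitions $\cP_m,\cA_m$ and continuous functions $g_m\colon[0,1]^4\to[0,6]$ by induction, starting from $\cP_0=\cA_0=\{[0,1]\}$.

Let $G_m=\sum_{k<m}c_kg_k$. Choose $\delta_m\in(0,1]$ so that
\begin{equation}\label{eq-delta}
\omega(\delta_m)\le2^{-m}c_{m+1},\qquad |G_m(x)-G_m(y)|\le2^{-m}c_{m+1}\ \text{ if }\|x-y\|_\infty\le\delta_m .
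\end{equation}
Let $\cP_m$ refine $\cA_{m-1}$ and have mesh at most $\delta_m$. Write $P_m(x)$ for its cell containing $x$.

Let $L_m=\cP_m\times\cP_m\times\{1,\ldots,m\}$. A \emph{test} is a function $q\colon L_m\to\{0,1\}$. For any function $p$ on $L_m$, let $\hat p(R,Y,d)$ be the average of $p(R',Y,d')$ over all $d'$ and all $R'\in\cP_m$ in the same cell of $\cP_{m-1}$ as $R$. This averaging is self-adjoint, preserves probability vectors, and does not increase total variation distances.

Cut each cell of $\cP_m$ into equal subintervals, one for each triple $(R,d,q)$ consisting of a report $R\in\cP_m$, a digit $d\in\{1,\ldots,m\}$ and a test $q$. These subintervals form $\cA_m$. Each action $a$ thus determines $R_m(a)$, $d_m(a)$ and $q_m^a$. Put $\ell_m(a)=(R_m(a),P_m(a),d_m(a))\in L_m$ and
$$\gamma_m(a,b,b',s)=3+2\cdot1_{R_m(a)}(s)-q_m^b\big(\ell_m(a)\big)+\big(q_m^a-\widehat{q_m^a}\big)\big(\ell_m(b')\big)\ \in[1,6].$$

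It remains to make this function continuous. Let $B_m$ be the union of the closed middle halves of the cells of $\cA_m$. Let $E_m$ be a union of closed intervals, one in the interior of each cell of $\cP_m$, with
\begin{equation}\label{eq-bad}
\Leb([0,1]\setminus E_m)\le2^{-m}c_{m+1}/c_m .
\end{equation}
The restriction of $\gamma_m$ to the compact set $B_m^3\times E_m$ is continuous. By Tietze's theorem it has a continuous extension $\tilde\gamma_m\colon[0,1]^4\to[1,6]$. Let $\beta_m\colon[0,1]\to[0,1]$ be continuous, zero outside $B_m$, and equal to $1$ at the midpoints of the cells of $\cA_m$. Put $g_m=\beta_m(a)\tilde\gamma_m(a,b,b',s)$. This completes the induction.

With players numbered modulo $n$, define
$$v_i(a_1,\ldots,a_n,s)=\sum_{m\ge1}c_m\,g_m(a_i,a_{i+1},a_{i-1},s).$$
Then $v_i$ is continuous and $0\le v_i\le\varepsilon$.

\paragraph{Notation for an equilibrium.}
Fix an $\omega$-continuous $w$ and a distributional equilibrium $\sigma$ of $v+w$. Let the pairs $(\bs_j,\ba_j)$ be independent with laws $\sigma_j$. Constants in $O(\cdot)$ depend only on $C_w$. For each $m$, the interim payoff of player $i$ can be written as
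\begin{equation}\label{eq-split}
V(a,s)=H_m(a,s)+c_m\beta_m(a)\tilde\Gamma_m(a,s)+O(4^{-m}c_m),
\end{equation}
where
$$H_m(a,s)=\bE\big[w_i(a,\ba_{-i},s)+G_m(a,\ba_{i+1},\ba_{i-1},s)\big],\qquad\tilde\Gamma_m(a,s)=\bE\,\tilde\gamma_m(a,\ba_{i+1},\ba_{i-1},s).$$
By \eqref{eq-delta},
\begin{equation}\label{eq-H}
|H_m(x)-H_m(y)|=O(2^{-m}c_{m+1})\quad\text{if }\|x-y\|_\infty\le\delta_m.
\end{equation}
Let $p_j$ be the law of $\ell_m(\ba_j)$, and let $\bar q_j=\bE\,q_m^{\ba_j}$; we suppress their dependence on $m$. Replacing $\tilde\gamma_m$ by $\gamma_m$ in the definition of $\tilde\Gamma_m$ gives
\begin{equation}\label{eq-Gamma}
\Gamma_m(a,s)=3+2\cdot1_{R_m(a)}(s)-\bar q_{i+1}\big(\ell_m(a)\big)+\langle q_m^a,\,p_{i-1}-\hat p_{i-1}\rangle .
\end{equation}

\paragraph{Step 1: reports are truthful and tests are nearly optimal.}
Let $a$ be a best response of type $s$, and let $a'$ be the midpoint of any cell of $\cA_m$ inside $P_m(a)$. By \eqref{eq-split} and \eqref{eq-H},
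$$\beta_m(a)\tilde\Gamma_m(a,s)\ge\tilde\Gamma_m(a',s)-e_m,$$
where $e_m=O(2^{-m})$ does not depend on $i$, $s$, $a$ or $a'$. From now on $m$ is so large that $e_k<1$ for all $k\ge m-1$. As $\tilde\Gamma_m\ge1$, we get $\beta_m(a)>0$. Hence every $\ba_j$ lies in $B_m$ almost surely, and likewise in $B_{m-1}$. It follows that $\tilde\Gamma_m=\Gamma_m$ on $B_m\times E_m$, and likewise for $m-1$.

If $s\in E_m$, we therefore have $\Gamma_m(a,s)\ge\Gamma_m(a',s)-e_m$. By \eqref{eq-Gamma}, correcting a false report, with the digit and the test unchanged, gains at least $1$. So $R_m(a)=P_m(s)$. Changing only the test shows that
$$\langle q_m^a,p_{i-1}-\hat p_{i-1}\rangle\ge\|p_{i-1}-\hat p_{i-1}\|-e_m.$$
Apply this to player $i+1$, take expectations, and use \eqref{eq-bad}:
\begin{equation}\label{eq-test}
\langle\bar q_{i+1},\,p_i-\hat p_i\rangle\ge\|p_i-\hat p_i\|-O(2^{-m}).
\end{equation}

\paragraph{Step 2: a deviation which passes all tests.}
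Write $(\bs,\ba)$ for $(\bs_i,\ba_i)$. Let $\rho_m$ be the law of $(P_m(\bs),P_m(\ba),d_m(\ba))$. By Step~1 and \eqref{eq-bad},
\begin{equation}\label{eq-rho}
\|\hat\rho_m-\hat p_i\|\le\|\rho_m-p_i\|\le2^{-m}.
\end{equation}
Given $(\bs,\ba)$, draw $\bs'$ uniformly from $P_{m-1}(\bs)$, and independently draw a uniform digit. Let $\ba'$ be the midpoint of the cell of $\cA_m$ inside $P_m(\ba)$ which has the report $P_m(\bs')$, this new digit, and the test $q_m^{\ba}$. Then $\ell_m(\ba')$ has law $\hat\rho_m$. Since $\bs'$ is uniform on $[0,1]$,
\begin{equation}\label{eq-dev}
\bE V(\ba',\bs')\le\int_0^1\max_aV(a,s)\rmd s=\bE V(\ba,\bs).
\end{equation}

We compare the two sides using \eqref{eq-split}. By \eqref{eq-H} for $m$ and for $m-1$, both $H_m(\ba',\bs')-H_m(\ba,\bs')$ and $H_{m-1}(\ba,\bs')-H_{m-1}(\ba,\bs)$ are $O(2^{-m}c_m)$. Next,
$$H_m-H_{m-1}=c_{m-1}\beta_{m-1}\tilde\Gamma_{m-1}.$$
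If $\bs,\bs'\in E_{m-1}$, this function almost surely takes the same value at $(\ba,\bs)$ and $(\ba,\bs')$, because $\Gamma_{m-1}$ depends on the type only through its cell in $\cP_{m-1}$. By \eqref{eq-bad}, the complementary event has probability $O(2^{-m}c_m/c_{m-1})$. Therefore
$$\bE H_m(\ba',\bs')-\bE H_m(\ba,\bs)=O(2^{-m}c_m).$$
Moreover, $\beta_m(\ba')=1\ge\beta_m(\ba)$, and replacing $\tilde\Gamma_m$ by $\Gamma_m$ changes its expectation on either side by $O(2^{-m})$. So \eqref{eq-dev} gives
$$\bE\Gamma_m(\ba',\bs')-\bE\Gamma_m(\ba,\bs)\le O(2^{-m}).$$
The action $\ba'$ reports $\bs'$ truthfully and carries the same test as $\ba$. By \eqref{eq-Gamma}, the left side is at least $\langle\bar q_{i+1},p_i-\hat\rho_m\rangle$. With \eqref{eq-test} and \eqref{eq-rho}, we conclude that, for all large $m$,
\begin{equation}\label{eq-key}
\|\rho_m-\hat\rho_m\|=O(2^{-m}).
\end{equation}

\paragraph{Step 3: the digits cannot be predicted.}
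Fix a large $k$. For $m\ge k$, let $\phi_m(s)$ be the law of $d_k(\ba)$ conditional on $\bs\in P_m(s)$. Let $\phi^*$ be the uniform law on $\{1,\ldots,k\}$. The first coordinate is uniform on $\cP_m$ under both $\rho_m$ and $\hat\rho_m$.

Under $\hat\rho_k$, the digit is uniform and independent of the first coordinate. So \eqref{eq-key} gives $\bE\|\phi_k(\bs)-\phi^*\|=O(2^{-k})$. For $m>k$, the partition $\cP_m$ refines $\cA_k$, so $d_k$ is a function of the second coordinate of $L_m$. Given that the first coordinate is $P_m(s)$, this function has law $\phi_m(s)$ under $\rho_m$ and law $\phi_{m-1}(s)$ under $\hat\rho_m$. So \eqref{eq-key} gives $\bE\|\phi_m(\bs)-\phi_{m-1}(\bs)\|=O(2^{-m})$.

The partitions $\cP_m$ generate the Borel $\sigma$-algebra. By the martingale convergence theorem, $\phi_m(\bs)$ converges to the conditional law $\phi_\infty(\bs)$ of $d_k(\ba)$ given $\bs$. Summing the estimates, $\bE\|\phi_\infty(\bs)-\phi^*\|=O(2^{-k})$. For any Borel $g$,
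$$\Pr\big(\ba=g(\bs)\big)\le\Pr\big(d_k(\ba)=d_k(g(\bs))\big)\le\frac1k+O(2^{-k}).$$
Letting $k\to\infty$ gives $\pi(\sigma_i)=0$. \qed

\subsection{Proof of Theorem~\ref{thm-smooth}}

We may take $i=1$. For $j\in\{1,2\}$, $w\in\cK$ and any $\mu_{-j}$, write
\begin{equation}\label{eq-W}
V_j^w(a,s;\mu_{-j})=V_j^w(0,s;\mu_{-j})+aW(a,s),
\end{equation}
where $W(a,s)=\int_0^1(\partial_aV_j^w)(ta,s;\mu_{-j})\rmd t$. The set $\cW$ of all functions $W$ obtained in this way is bounded in $C^\infty([0,1]^2)$.

Choose $\delta\in(0,1/4)$, an integer $N\ge2$ and $\zeta\in(0,1)$ such that
$$4\delta+\frac2{N+1}<\eta,\qquad\frac{1+\zeta}{1-\zeta}<1+\frac1N .$$
Let $Z$ be the union of $N$ disjoint closed intervals $Z_1,\ldots,Z_N\subset(1/2,1)$ of equal positive length. Let $z\colon[0,1]\to[\delta/2,1-\delta/2]$ be a smooth function which maps each $Z_k$ affinely onto $[\delta,1-\delta]$, with common slope $L>0$. Put $\rho=L/(N+1)$.

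\paragraph{Step 1: transfers which create indifference.}
For $W\in\cW$, let
$$\Phi_W(a,s)=W(a,s)-M(z(a)-s)^2 .$$
If the constant $M$ is large, then for all $W$ and $a$ we have $\partial_s^2\Phi_W\le-M$ and $\partial_s\Phi_W(a,0)>0>\partial_s\Phi_W(a,1)$. So $\Phi_W(a,\cdot)$ has a unique maximizer $\tau_W(a)$, which is interior and smooth in $a$. It satisfies
$$2M(\tau_W-z)=\partial_sW(a,\tau_W),\qquad\tau_W'=\frac{2Mz'+\partial_a\partial_sW(a,\tau_W)}{2M-\partial_s^2W(a,\tau_W)} .$$
Fix $M$ so large that, in addition, $|\tau_W-z|\le\delta$ and $|\tau_W'-L|\le\zeta L$ on $Z$ for all $W$. Then $\tau_W$ maps each $Z_k$ diffeomorphically onto an interval containing $[2\delta,1-2\delta]$.

The denominator above is at least $M$, so repeated differentiation shows that the $\tau_W$ form a bounded subset of $C^\infty([0,1])$. The same is then true of the functions $\psi_W(a)=-\Phi_W(a,\tau_W(a))$. By construction,
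\begin{equation}\label{eq-psi}
\Phi_W(a,s)+\psi_W(a)\le0,\quad\text{with equality if and only if }s=\tau_W(a).
\end{equation}

\paragraph{Step 2: one kernel which produces all these transfers.}
Take the normalized Legendre polynomials of each interval $Z_k$, extend them by zero to the rest of $Z$, and list them all in order of degree as $e_1,e_2,\ldots$. We use three standard properties. They form an orthonormal basis of $L^2(Z)$ whose span is dense in $C(Z)$. For each $p$, the $C^p(Z)$ norm of $e_m$ grows at most polynomially in $m$. Finally, the coefficients $\langle\psi,e_m\rangle$ decay faster than every power of $m$, uniformly for $\psi$ in a bounded subset of $C^\infty(Z)$.\footnote{The second property follows from Markov's inequality for polynomials. For the third, integrate by parts repeatedly with the Legendre operator, whose eigenvalue in degree $d$ is $d(d+1)$.}

For a constant $\Lambda>0$, put
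$$\kappa_m=\Lambda m^2\|e_m\|_\infty\Big(2^{-m}+\sup_{W\in\cW}|\langle\psi_W,e_m\rangle|\Big)>0 .$$
This sequence decays faster than every power. Hence $K(a,b)=\sum_m\kappa_me_m(a)e_m(b)$ is $C^\infty$ on $Z\times Z$, a disjoint union of closed rectangles. By Whitney's extension theorem and symmetrization, extend it to a symmetric $C^\infty$ function $K$ on $[0,1]^2$. For a finite signed measure $\nu$ on $Z$,
\begin{equation}\label{eq-inj}
\int_ZK(a,b)\rmd\nu(b)=0\ \text{ for all }a\in Z\quad\Longrightarrow\quad\nu=0,
\end{equation}
since the hypothesis gives $\kappa_m\int e_m\rmd\nu=0$ for every $m$.

For $b\in Z$ and $a\in[0,1]$, define
$$h_W(b)=\frac1b\sum_m\frac{\langle\psi_W,e_m\rangle}{\kappa_m}e_m(b),\qquad\tilde\psi_W(a)=\int_ZbK(a,b)h_W(b)\rmd b .$$
Then $h_W$ is continuous, $|h_W|\le2\Lambda^{-1}\sum_mm^{-2}\le4/\Lambda$, and $\tilde\psi_W=\psi_W$ on $Z$. We take $\Lambda=4/(\zeta\rho)$, so that $|h_W|\le\zeta\rho$.

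\paragraph{Step 3: the game.}
The functions $\tilde\psi_W-\psi_W$ form a bounded subset of $C^\infty([0,1])$, and they vanish on $Z$ with all their derivatives. By Taylor's theorem, $D(a)=\sup_W|\tilde\psi_W(a)-\psi_W(a)|$ is $O(\dist(a,Z)^p)$ for every $p$. Thus the numbers
$$d_l=2^{-l^2}+\sup\{D(a)\colon\dist(a,Z)\le2^{-l}\},\qquad l\ge0,$$
are $O(2^{-lp})$ for every $p$. By mollification, choose smooth functions $\chi_l\ge0$ which vanish on $Z$, equal $1$ where $\dist(a,Z)\ge2^{-l-1}$, and have $p$-th derivatives of size $O(2^{lp})$. Then $Q=\sum_ld_l\chi_l$ is $C^\infty$, vanishes on $Z$, and is strictly larger than $D$ outside $Z$. By \eqref{eq-psi}, the function
$$F_W(a,s)=a\big[\Phi_W(a,s)+\tilde\psi_W(a)-Q(a)\big]$$
satisfies
\begin{equation}\label{eq-F}
F_W\le0,\quad\text{with equality if and only if $a=0$, or $a\in Z$ and $s=\tau_W(a)$.}
\end{equation}

Let $\bar K(a)=\rho\int_ZbK(a,b)\rmd b$. For $j\in\{1,2\}$ write $j'=3-j$, and let $\epsilon_1=1$, $\epsilon_2=-1$. Define
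$$v_j(a_1,\ldots,a_n,s)=a_j\Big[-M(z(a_j)-s)^2-Q(a_j)+\epsilon_j\big(a_{j'}K(a_j,a_{j'})-\bar K(a_j)\big)\Big],$$
and let $v_j=0$ for $j\ge3$. Then $v\in\cU^\infty$.

\paragraph{Step 4: reduction to a saddle point problem.}
Let $w\in\cK$, and let $\sigma$ be a distributional equilibrium of $v+w$. Let $W_1,W_2\in\cW$ be given by \eqref{eq-W} at this equilibrium, and keep them fixed from now on. Write $\tau_j=\tau_{W_j}$. Consider the auxiliary two-player game with payoffs $v_j+a_jW_j(a_j,s)$. The first term on the right of \eqref{eq-W} does not affect best responses, so $(\sigma_1,\sigma_2)$ is a distributional equilibrium of the auxiliary game.

The only term in the auxiliary payoffs which involves both actions is $\epsilon_ja_1a_2K(a_1,a_2)$. The expected payoffs therefore have the form $C_1+B$ and $C_2-B$, where $C_j$ depends only on the strategy of player $j$. So the equilibria are the saddle points of $C_1-C_2+B$. In particular they are interchangeable: if $(\sigma_1^*,\sigma_2^*)$ is another equilibrium, then so is $(\sigma_1,\sigma_2^*)$.

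\paragraph{Step 5: an explicit equilibrium of the auxiliary game.}
On $Z$, let $m_j=\rho+\epsilon_{j'}h_{W_{j'}}$. Define $\sigma_j^*$ as follows. Type $s$ plays each $a\in Z$ with $\tau_j(a)=s$ with probability $m_j(a)/\tau_j'(a)$, and plays $0$ with the remaining probability. There are at most $N$ such points $a$. Since $|m_j-\rho|\le\zeta\rho$ and $|\tau_j'-L|\le\zeta L$, the choice of $\zeta$ gives
$$\frac{N-1}{N(N+1)}<\frac{m_j(a)}{\tau_j'(a)}<\frac1N .$$
So the strategy is well defined, and every type plays $0$ with positive probability. For $s\in[2\delta,1-2\delta]$ there are exactly $N$ such points, and then no action, including $0$, has probability above $2/(N+1)$. Hence
\begin{equation}\label{eq-pi}
\pi(\sigma_1^*)\le4\delta+\frac2{N+1}<\eta .
\end{equation}

By a change of variables, the action marginal $\mu_j^*$ has density $m_j$ on $Z$, and the rest of its mass is at $0$. Consequently
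$$\epsilon_j\Big(\int bK(a,b)\rmd\mu_{j'}^*(b)-\bar K(a)\Big)=\tilde\psi_{W_j}(a),$$
and the interim payoff of player $j$ against $\sigma_{j'}^*$ is $F_{W_j}$. By \eqref{eq-F}, $(\sigma_1^*,\sigma_2^*)$ is an equilibrium.

\paragraph{Step 6: $\sigma_1=\sigma_1^*$.}
By Step~4, $(\sigma_1,\sigma_2^*)$ is an equilibrium of the auxiliary game. Since $\sigma_1$ is a best response to $\sigma_2^*$, \eqref{eq-F} shows that it is concentrated on the union of $\{a=0\}$ and $\{a\in Z,\ s=\tau_1(a)\}$. The interim payoff of player $2$ against $\sigma_1$ is then
$$F_{W_2}(a,s)-a\int_ZbK(a,b)\rmd(\mu_1-\mu_1^*)(b).$$
As $\sigma_2^*$ is a best response to $\sigma_1$, almost every type $s$ is indifferent between $0$, which yields zero, and each $a\in Z$ with $\tau_2(a)=s$. At these points $F_{W_2}$ vanishes. Since $\tau_2$ is a diffeomorphism on each $Z_k$, the integral vanishes for almost all $a\in Z$, and by continuity for all $a\in Z$.

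By \eqref{eq-inj}, $\mu_1=\mu_1^*$ on $Z$. On $\{a\in Z\}$, the type equals $\tau_1(a)$ under both $\sigma_1$ and $\sigma_1^*$, so these measures agree there. Their remaining parts lie on $\{a=0\}$, and they agree because both strategies have first marginal $\Leb$. Thus $\sigma_1=\sigma_1^*$, and \eqref{eq-pi} completes the proof. \qed

\end{document}
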